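# A Dual Method for Separable Convex Optimization with Random Coupling and Arbitrary Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study separable convex programs in which $N$ blocks of bounded dimension and diameter are coupled by $m$ linear equations. The matrix has independent subgaussian entries with a common mean and variance, as in a dense random routing matrix. The costs are arbitrary and may be chosen after the matrix is drawn. A coordinator who does not know the matrix announces prices and observes only aggregate responses. Let $\Lambda$ be a known bound on a multiplier of the suitably scaled constraints. For $N\ge m$, smoothing methods guarantee cost error $\mathcal O(\epsilon)$ and residual $\mathcal O(\epsilon/\Lambda)$ after about $N\Lambda/\epsilon$ rounds. We give a deterministic method which, with high probability over the matrix, needs only $1+m\Lambda/\epsilon$ rounds, up to logarithmic factors. Thus polylogarithmically many rounds suffice down to the relative accuracy $\epsilon/(N\Lambda)=m/N$. For large standard Gaussian matrices with $N\ge 2m$ and $m\Lambda/\epsilon\le m^{1/7}$, the bound for the Euclidean residual is optimal, up to logarithmic factors, among methods that use only matrix–vector products.

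**Key words:** *separable convex optimization, dual decomposition, double smoothing, random matrix, oracle complexity.*

**Mathematics Subject Classification:** *90C25, 90C06, 90C60, 60B20.*

## 1 Introduction

Many large resource allocation problems involve far more agents than shared resources. They take the form

$$\min_x\ g(x):=\sum_{i=1}^N g_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b,\quad x_i\in X_i,\ i=1,\dots,N,\tag{1.1}$$

with convex costs $g_i$, compact convex sets $X_i\subset\mathbb R^{n_i}$ and matrices $A_i\in\mathbb R^{m\times n_i}$. Dual decomposition solves (1.1) in *rounds*: a coordinator announces prices, the blocks respond in parallel, and their responses are summed.

Necoara and Suykens [17] applied Nesterov's smoothing [19] to the dual problem and reached accuracy $\epsilon$ in $\mathcal O(1/\epsilon)$ rounds. Li et al. [14] used the double smoothing of [7] to recover the primal solution from a single price vector in $\mathcal O((1/\epsilon)\ln(1/\epsilon))$ rounds. The best bounds of this type are of order $\|A\|\operatorname{diam}(X)\Lambda/\epsilon$, where $A=(A_1,\dots,A_N)$, $X=\prod_iX_i$ and $\Lambda$ bounds an optimal multiplier. This order is optimal for worst-case matrices of high dimension [20]. Cutting plane methods need about $m$ rounds, up to logarithms [18, 23]. Other fast methods read the matrix or query the blocks individually [2, 9].

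The analysis in [14] is for the worst case, but the experiments there use random 0–1 routing matrices. This suggests a question. *Does randomness of the coupling alone reduce the number of rounds, when the private costs remain arbitrary?*

The general bounds show no such effect. For scalar blocks, a centered random matrix and $N\ge m$, they give $\min\{N\Lambda/\epsilon,\ m\}$, up to logarithms. Average-case analyses [4, 21] assume a quadratic objective or a statistical model for the remaining data. Here an adversary who has seen $A$ can use the costs to activate any subset of its columns, and different subsets at different prices.

We show that the answer is yes. Suppose that the blocks have dimension at most $k$ and diameter at most one, and that the matrix is random and scaled as in Section 2. With probability at least $1-1/N$, for all costs simultaneously,

$$\mathcal O\Big(\Big(1+\frac{m\Lambda}{\epsilon}\Big)(k+\ln N)^4\ln^6\Big(kN+m+\frac\Lambda\epsilon\Big)\Big)\tag{1.2}$$

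rounds give cost error $3\epsilon$ and scaled residual $3\epsilon/\Lambda$. For example, if $k=1$, $N=m^2$ and $\epsilon=m\Lambda$, the earlier bounds are of order $m$, while (1.2) is polylogarithmic. We also prove that the factor $m\Lambda/\epsilon$ is necessary, up to logarithms, for the Euclidean residual. This lower bound concerns matrix–vector methods and large Gaussian matrices with $N\ge2m$ and $m\Lambda/\epsilon\le m^{1/7}$.

The main new ingredient is a dichotomy for the smoothed dual function. Suppose that one of its level sets contains a disc of dimension about $k+\ln N$. Then either a slightly higher level set contains a full-dimensional ball of comparable radius, or the response at the center of the disc is already within total distance $\mathcal O(m)$ of the smoothed optimum.

This plays the role that a spectrum with few outliers plays for conjugate gradients [1] and for the methods of [8, 15], but it involves no Hessian. To exploit it, we borrow level projections [13], rescaling [10], John's enlargement of an inscribed ellipsoid [12] and accelerated proximal point steps [11, 16]. The lower bound uses Gaussian conditioning, as in [3, 4]; see [6] for related worst-case bounds.

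Section 2 gives the assumptions and the property of random matrices that we need. Section 3 proves the dichotomy and describes the basic method. Section 4 contains the upper and lower bounds. Section 5 treats network utility maximization, and Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for a vector of ones and $P_V$ for the orthogonal projection onto $V$. The closed ball with center $z$ and radius $\rho$ is $\mathbb B(z,\rho)$. A *$d$-disc* is a ball in a $d$-dimensional affine subspace. For $H\succ0$, put $\mathcal E(c,H)=c+H^{1/2}\mathbb B(0,1)$. Throughout, $N\ge2$ and $n_i\le k$.

**Assumption 2.1.** We have $A=\mu\mathbf 1\mathbf 1^\top+\Xi$, where $\mu$ is known. The entries $\xi$ of $\Xi$ are independent, have mean zero and variance one, and satisfy $\mathbb Ee^{t\xi}\le e^{\omega^2t^2/2}$ for all $t\in\mathbb R$.

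Constants in $\mathcal O(\cdot)$ depend only on $\omega$, which is also known. We scale the constraints by the second moment matrix of a column:

$$\Gamma=I+\mu^2\mathbf 1\mathbf 1^\top,\qquad B_i=\Gamma^{-1/2}A_i,\qquad B=(B_1,\dots,B_N),\qquad h=\Gamma^{-1/2}b.$$

The constraint becomes $Bx=h$. If $\mu=0$, nothing changes.

**Assumption 2.2.** Each $X_i$ is nonempty, compact and convex, with diameter at most one, and $g_i$ is convex and continuous on $X_i$. Problem (1.1) has a solution $x^*$ with value $g^*$. For a known $\Lambda>0$, there is a multiplier $\lambda^*$ with $\|\lambda^*\|\le\Lambda$ and

$$g^*\le g(x)+\langle\lambda^*,Bx-h\rangle\quad\text{for all }x\in X.\tag{2.1}$$

The data $g_i$, $X_i$ and $b$ may depend on $A$ in any way. Randomness enters the upper bound only through the following property.

**Definition 2.3.** Let $d\ge2$ and $s\ge1$ be integers. The matrix $B$ is *$(d,s)$-regular* if the following conditions hold.

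(R1) $\sum_{i\in I}\|B_i^\top y\|^2\le d(|I|+s)\|y\|^2$ for all $y\in\mathbb R^m$ and $I\subset\{1,\dots,N\}$.

(R2) For every $d$-dimensional subspace $V\subset\mathbb R^m$, all but at most $s$ indices $i$ satisfy $\|P_VB_ie\|^2\ge\frac d4\|e\|^2$ for all $e\in\mathbb R^{n_i}$.

**Lemma 2.4.** *Under Assumption 2.1, there is $C=C(\omega)$ such that, with probability at least $1-1/N$, the matrix $B$ is $(d,s)$-regular with $d=\lceil C(k+\ln N)\rceil$ and $s=\lceil Cm\rceil$.*

*Proof.* Let $\Xi_I$ and $B_I$ consist of the blocks indexed by $I$, where $|I|=j\ge1$. By [24, Theorem 4.4.5],

$$\|\Xi_I\|\le C_1\omega(\sqrt m+\sqrt{kj}+t)$$

with probability at least $1-2e^{-t^2}$. Take $t^2=(j+4)\ln N$. A union bound over all $I$ has failure probability at most $2N^{-3}\le1/(2N)$. Since $\|\Gamma^{-1/2}\|\le1$ and $\|\mu\Gamma^{-1/2}\mathbf 1\|\le1$, we have $\|B_I\|\le\|\Xi_I\|+\sqrt{kj}$. This gives (R1) for large $C$.

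For (R2), we may assume $s\le N$. Put $d'=d-1$ and fix $I$ with $|I|=s$. For $W\in\mathbb R^{m\times d'}$ with $\|W\|\le1$ and $e=(e_i)_{i\in I}$ with $\max_i\|e_i\|\le1$, define

$$q_I(W,e)=\sum_{i\in I}\big(\|W^\top\Xi_ie_i\|^2-\|W\|_F^2\|e_i\|^2\big).$$

The Hanson–Wright inequality [22] states that a quadratic form with matrix $G$ in the entries of $\Xi$ deviates from its mean by more than $t$ with probability at most $2\exp(-c_\omega\min\{t^2/\|G\|_F^2,\ t/\|G\|\})$. Here $\|G\|\le1$ and $\|G\|_F^2\le sd'$, so

$$\mathbb P\big(|q_I(W,e)|>sd'/8\big)\le2e^{-c_\omega sd'/64}.$$

The two unit balls over which $W$ and $e$ range have $1/8$-nets of sizes at most $17^{md'}$ and $17^{ks}$. By polarization, the supremum of the modulus of a quadratic form on a unit ball is at most twice its maximum on such a net. We apply this in $W$ and then in $e$. It follows that $|q_I|\le sd'/2$ for all $I,W,e$, except with probability

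$$2N^s\,17^{md'+ks}\,e^{-c_\omega sd'/64},$$

which is at most $1/(2N)$ for large $C$.

Given $V$, choose $W$ with orthonormal columns in $V\cap\mathbf 1^\perp$. Then $W^\top B_i=W^\top\Xi_i$. Suppose that $s$ indices had unit vectors $e_i$ with $\|P_VB_ie_i\|^2<d/4$. Since $d/4\le d'/2$, they would give $q_I(W,e)<-sd'/2$, a contradiction. □

From here through Section 4.2, Assumption 2.2 holds and $B$ is any $(d,s)$-regular matrix.

## 3 Smoothing and Level Set Rounding Method

Fix prox-centers $\bar x_i\in X_i$ and parameters $u,v>0$. Following [7, 14], define

$$\psi_i(t)=\max_{x_i\in X_i}\Big\{-g_i(x_i)-\langle t,x_i\rangle-\frac u2\|x_i-\bar x_i\|^2\Big\},\tag{3.1}$$

$$\phi_{u,v}(\lambda)=\sum_{i=1}^N\psi_i(B_i^\top\lambda)+\langle h,\lambda\rangle+\frac v2\|\lambda\|^2.\tag{3.2}$$

The maximizer in (3.1) at $t=B_i^\top\lambda$ is the *response* $x_i(\lambda)$. In one round, the coordinator announces the prices $\Gamma^{-1/2}\lambda$. It learns the total load $\sum_iA_ix_i(\lambda)$ and the scalar $\sum_i\psi_i(B_i^\top\lambda)$, and hence the value and gradient of $\phi_{u,v}$ at $\lambda$.

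The next facts are standard, since $\|B\|^2\le d(N+s)$ by (R1).

**Lemma 3.1** ([14, 19])**.** (i) *The function $\psi_i$ is convex and differentiable, $-\nabla\psi_i(t)$ is the maximizer in (3.1), and*

$$u\|\nabla\psi_i(t)-\nabla\psi_i(t')\|^2\le\langle\nabla\psi_i(t)-\nabla\psi_i(t'),t-t'\rangle.$$

(ii) *The function $\phi_{u,v}$ is $v$-strongly convex. Its gradient $v\lambda-(Bx(\lambda)-h)$ is Lipschitz continuous with constant $L=d(N+s)/u+v$.*

Let $F$ be the sum of $\phi_{u,v}$ and any known affine function. Denote its minimizer by $\tilde\lambda$ and its minimum by $F^*$.

**Proposition 3.2.** *Suppose that $F\le F^*+2\Delta$ on a $d$-disc with center $z$ and radius $R>0$.*

(i) *If $sR\le\Delta$ or $uv\ge s$, then $F\le F^*+5\Delta$ on $\mathbb B\big(z,R/(64\sqrt d)\big)$.*

(ii) *If $sR>\Delta$, then $\sum_i\|x_i(z)-x_i(\tilde\lambda)\|\le17s$.*

*Proof.* Let $w_1,\dots,w_d$ be an orthonormal basis of the subspace $V$ parallel to the disc. Put $Y=Rd^{-1/2}\sum_j\sigma_jw_j$, with independent uniform signs $\sigma_j$. Then $z\pm Y$ lie in the disc.

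Call $i$ *good* if it satisfies the inequality in (R2). Khintchine's inequality $\mathbb E|\sum_j\sigma_ja_j|\ge\|a\|/\sqrt3$ gives, for good $i$,

$$\mathbb E|\langle e,B_i^\top Y\rangle|\ge R\|e\|/4\quad\text{for all }e\in\mathbb R^{n_i}.\tag{3.3}$$

(i) Define the second differences

$$S_i(t)=\psi_i(B_i^\top z+t)+\psi_i(B_i^\top z-t)-2\psi_i(B_i^\top z),$$

$$S(y)=F(z+y)+F(z-y)-2F(z)=\sum_iS_i(B_i^\top y)+v\|y\|^2.$$

Each $S_i$ is even and convex, with $S_i(0)=0$. Lemma 3.1 and $\operatorname{diam}X_i\le1$ give

$$0\le S_i(t)\le\min\{\|t\|,\ \|t\|^2/u\}.\tag{3.4}$$

Since $S(Y)\le4\Delta$, we also have

$$\sum_i\mathbb ES_i(B_i^\top Y)+vR^2\le4\Delta.\tag{3.5}$$

Let $i$ be good, let $\|t\|\le R/4$ and put $e=\nabla S_i(t)$. Convexity and evenness imply $S_i(t')\ge S_i(t)+|\langle e,t'\rangle|-\langle e,t\rangle$ for all $t'$. Taking $t'=B_i^\top Y$ and using (3.3), we obtain

$$S_i(t)\le\mathbb ES_i(B_i^\top Y).\tag{3.6}$$

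Now fix $y$ with $\|y\|\le R/(64\sqrt d)$. If $j$ indices satisfy $\|B_i^\top y\|>R/32$, then (R1) gives $4j\le j+s$. Let $I$ consist of these indices and those that are not good, so that $|I|\le2s$.

For $i\notin I$, convexity gives $S_i(B_i^\top y)\le S_i(8B_i^\top y)/8$, and (3.6) applies to $8B_i^\top y$. Hence (3.5) yields

$$\sum_{i\notin I}S_i(B_i^\top y)+v\|y\|^2\le\Delta/2.$$

For the other indices, (R1) gives $\sum_{i\in I}\|B_i^\top y\|^2\le3sR^2/64^2$. By (3.4) and the Cauchy–Schwarz inequality,

$$\sum_{i\in I}S_i(B_i^\top y)\le\min\Big\{\frac{\sqrt6\,sR}{64},\ \frac{3sR^2}{64^2u}\Big\}.$$

If $sR\le\Delta$, the first term is at most $\Delta/2$. If $uv\ge s$, so is the second, because $vR^2\le4\Delta$. Thus $S(y)\le\Delta$, and

$$F(z+y)=S(y)+2F(z)-F(z-y)\le F^*+5\Delta.$$

(ii) Let $\beta_i\ge0$ be $\psi_i$ minus its tangent function at $B_i^\top\tilde\lambda$. Since $\nabla F(\tilde\lambda)=0$, we have $F(\lambda)-F^*\ge\sum_i\beta_i(B_i^\top\lambda)$.

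The gradient of $\beta_i$ at $B_i^\top z$ is $e_i=x_i(\tilde\lambda)-x_i(z)$. Therefore

$$\beta_i(B_i^\top(z+Y))\ge\max\{0,\langle e_i,B_i^\top Y\rangle\}.$$

Take expectations and sum. The symmetry of $Y$ and (3.3) give $2\Delta\ge(R/8)\sum_{i\text{ good}}\|e_i\|$. The good indices thus contribute at most $16\Delta/R<16s$, and the others at most $s$. □

Our method keeps a ball inside a level set of $F$ and stretches it into an ellipsoid. It either finds a lower level or produces a disc to which Proposition 3.2 applies. For a tolerance $\zeta\in(0,1)$, set

$$\kappa=L/v,\qquad\nu=\lceil\log_2(\kappa/\zeta^2)\rceil,\qquad Q=32\sqrt\kappa\,4^\nu,$$

$$J=\lceil d\log_2Q\rceil,\qquad M=10240\sqrt d\,J,\qquad T_0=2+\lceil32M^2\log_2(4Q)\rceil.$$

**Procedure Probe$(c,H,K)$**

Here $K$ is a level set of $F$. Put $\hat F(w)=F(c+H^{1/2}w)$ and $\Pi_0=\mathbb R^m$. For $t=0,\dots,T_0-1$:

1. Let $w_t$ be the point of least norm in $\Pi_t$. Evaluate $\hat F$ and $\nabla\hat F$ at $y_t=w_t/\max\{1,\|w_t\|/M\}$.
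2. If $\|y_t\|=M$ and $c+H^{1/2}y_t\in K$, return $c+H^{1/2}y_t$ as a *far point*.
3. Set $a_t=\nabla\hat F(y_t)/\|\nabla\hat F(y_t)\|$ and $\Pi_{t+1}=\Pi_t\cap\{w:\langle a_t,w-y_t\rangle\le-1/4\}$.

If the loop ends, a gradient vanishes or $\Pi_t$ is empty, return as a *best point* the evaluated point $c+H^{1/2}y_t$ with the least value of $F$.

**Algorithm 1. Level set rounding method for minimizing $F$**

**Initialization:** Given $\lambda^0$, set $p=z=\lambda^0$, $\Delta=\|\nabla F(\lambda^0)\|^2/(2v)$ and $\rho=\frac12\sqrt{\Delta/L}$. If $\Delta=0$, return $p$ (exit A).

**Step 1.** Set $K=\{\lambda:F(\lambda)\le F(p)+\Delta\}$, $c=z$ and $H=\rho^2I$. Call Probe$(c,H,K)$ repeatedly. Whenever it returns a far point $c+y$, update

$$c\leftarrow c+\frac y{2J},\qquad H\leftarrow\Big(1-\frac1J\Big)^2H+\frac{yy^\top}{4J^2}.\tag{3.7}$$

If it returns a best point $p'$, go to Step 2. After $J$ far points, go to Step 3.

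**Step 2 (descent).** Set $p\leftarrow p'$, $z\leftarrow(3p'+z)/4$, $\Delta\leftarrow\Delta/2$ and $\rho\leftarrow\rho/4$. If this is the $\nu$-th descent, return $p$ (exit A). Otherwise go to Step 1.

**Step 3 (inflation).** Put $R=640\sqrt d\,\rho$. If $uv<s$ and $sR>\Delta$, return $c$ (exit B). Otherwise set $z\leftarrow(4p+c)/5$ and $\rho\leftarrow2\rho$, and go to Step 1.

## 4 Convergence Analysis

### 4.1 Convergence of the rounding method

**Lemma 4.1.** *Suppose that $F(p)\le F^*+\Delta$, that $\mathcal E(c,H)\subset K=\{F\le F(p)+\Delta\}$, and that $\|H^{-1/2}(\tilde\lambda-c)\|\le Q$. If Probe returns a best point $p'$, then $F(p')\le F^*+\Delta/2$.*

*Proof.* Assume that no far point is returned and that all evaluated values exceed $F^*+\Delta/2$. Put $w^\circ=\frac34H^{-1/2}(\tilde\lambda-c)$. Since $\hat F\le F^*+2\Delta$ on the unit ball, convexity gives $\hat F\le F^*+\Delta/2$ on $\mathbb B(w^\circ,1/4)$.

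No evaluated gradient vanishes, and $\hat F(w^\circ+a_t/4)<\hat F(y_t)$. This implies $\langle a_t,w^\circ-y_t\rangle<-1/4$. Hence $w^\circ\in\Pi_t$ and $\|w_t\|\le Q$ for all $t\le T_0$.

The new cut gives

$$\|w_{t+1}-w_t\|\ge\langle a_t,w_t-y_t\rangle+1/4.$$

If $\|w_t\|<M$, the right side equals $1/4$. Otherwise $c+H^{1/2}y_t\notin K$, whereas $c+H^{1/2}a_t\in K$. Then $\langle a_t,y_t\rangle>1$, and the right side is at least $\|w_t\|/M-3/4$. In both cases,

$$\|w_{t+1}-w_t\|\ge\max\{1/4,\ \|w_t\|/(4M)\}.$$

Since $w_{t+1}\in\Pi_t$, we have $\|w_{t+1}\|^2\ge\|w_t\|^2+\|w_{t+1}-w_t\|^2$. Therefore

$$\|w_{T_0}\|^2\ge\frac1{16}\Big(1+\frac1{16M^2}\Big)^{T_0-1}\ge\frac1{16}\,2^{(T_0-1)/(16M^2)}>Q^2,$$

a contradiction. □

**Theorem 4.2.** *Let $B$ be $(d,s)$-regular and let Assumption 2.2 hold. Algorithm 1 stops after $\mathcal O(d^4\ln^5(2\kappa/\zeta))$ rounds. Its output $\lambda$ satisfies*

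$$\|\nabla F(\lambda)\|\le\zeta\|\nabla F(\lambda^0)\|\ \text{ at exit A},\qquad\sum_i\|x_i(\lambda)-x_i(\tilde\lambda)\|\le17s\ \text{ at exit B}.$$

*If $uv\ge s$, it stops at exit A.*

*Proof.* Let $\Delta_0>0$ and $\rho_0$ be the initial values. We show that, at every entry to Step 1,

$$F(p)\le F^*+\Delta,\qquad\mathbb B(z,\rho)\subset K.\tag{4.1}$$

Initially, the first relation follows from strong convexity. The second follows from $\sqrt{2L\Delta_0}\,\rho_0+L\rho_0^2/2\le\Delta_0$.

Assume (4.1). Strong convexity and $\rho\ge4^{-\nu}\rho_0$ give

$$\operatorname{diam}K\le4\sqrt{\Delta_0/v}=8\sqrt\kappa\,\rho_0\le Q\rho/4.\tag{4.2}$$

*The ellipsoids stay in $K$.* If $\mathcal E(c,H)\subset K$ and $c+y\in K$, then $K$ contains

$$c+\frac y{2J}+\Big(1-\frac1J\Big)H^{1/2}\mathbb B(0,1)+\Big[-\frac y{2J},\frac y{2J}\Big].$$

A comparison of support functions shows that this set contains the ellipsoid produced by (3.7). Throughout Step 1 we have $H\succeq\bar\rho^2I$, where $\bar\rho=(1-1/J)^J\rho\ge\rho/4$. By (4.2), Lemma 4.1 applies to every call.

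*Descent preserves (4.1).* Lemma 4.1 gives the first relation. On the old ball, $F\le F^*+2\Delta\le F(p')+2\Delta$. By convexity, $F\le F(p')+\Delta/2$ on the new ball.

*After $J$ far points there is a large disc.* A far point satisfies $y^\top H^{-1}y=M^2$. Thus (3.7) multiplies $\det H$ by at least $(1-1/J)^{2m}(M/(2J))^2$.

Divide the semiaxes of the final ellipsoid by $\bar\rho$. The resulting numbers lie in $[1,Q]$, at most $J$ of them exceed one, and their product is at least $(M/(2J))^J$. If fewer than $d$ of them were at least $M/(4J)$, the product would be at most

$$Q^{d-1}\big(M/(4J)\big)^J<\big(M/(2J)\big)^J.$$

Hence $K$ contains a $d$-disc with center $c$ and radius $M\rho/(16J)=R$. At exit B, the conclusion follows from Proposition 3.2(ii).

*Inflation preserves (4.1).* If the algorithm does not exit, Proposition 3.2(i) gives $F\le F(p)+5\Delta$ on $\mathbb B(c,10\rho)$. By convexity, $F\le F(p)+\Delta$ on $\mathbb B((4p+c)/5,2\rho)$.

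At exit A, we have $\|\nabla F(p)\|^2\le2L\,2^{-\nu}\Delta_0\le\zeta^2\|\nabla F(\lambda^0)\|^2$.

It remains to count rounds. After $j$ inflations, $2^j4^{-\nu}\rho_0\le\rho\le4\sqrt\kappa\,\rho_0$, so $j\le\log_2Q$. Step 1 is therefore executed $\mathcal O(\ln Q)$ times, each time using at most $JT_0=\mathcal O(d^4\ln^4Q)$ rounds. Finally, $\ln Q=\mathcal O(\ln(2\kappa/\zeta))$. □

The smoothed primal solution can thus be located up to total distance $\mathcal O(s)$, with only polylogarithmic dependence on $u$ and $v$.

**Corollary 4.3.** *In Theorem 4.2, take $F=\phi_{u,v}$, $\lambda^0=0$ and $\zeta=1/(N\sqrt\kappa)$. After $\mathcal O(d^4\ln^5(N\kappa))$ rounds, the output satisfies $\sum_i\|x_i(\lambda)-x_i(\tilde\lambda)\|\le17s$.*

*Proof.* Only exit A needs attention. We have

$$\|\nabla\phi_{u,v}(0)\|^2=\|B(x^*-x(0))\|^2\le d(N+s)N.\tag{4.3}$$

Lemma 3.1 gives

$$u\|x(\lambda)-x(\tilde\lambda)\|^2\le\langle\nabla F(\lambda),\lambda-\tilde\lambda\rangle\le\|\nabla F(\lambda)\|^2/v.$$

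Hence $\|x(\lambda)-x(\tilde\lambda)\|^2\le\zeta^2\kappa N=1/N$, and the sum in question is at most one. □

### 4.2 Fast dual algorithm with recentering

We now use the response from Corollary 4.3 as a new prox-center. The smoothing error is then of order $us$ instead of $uN$, which allows a much larger $u$.

**Algorithm 2. Fast dual algorithm with recentering**

**Initialization:** Given $\epsilon>0$, set $v=\epsilon/\Lambda^2$ and $u=\epsilon/N$. Choose any $\bar x\in X$.

**Step 1.** Compute $\lambda$ as in Corollary 4.3. Each block replaces $\bar x_i$ by its response $x_i(\lambda)$.

**Step 2.** Set $u=\epsilon/(17s)$. Let $f=\phi_{u,v}$, $L$ and $\kappa$ correspond to the new parameter and centers. Set $\gamma=\max\{v,s/u\}$, $T_1=\lceil3\sqrt{\gamma/v}\rceil$ and $\lambda=0$.

**Step 3.** While $\|\nabla f(\lambda)\|>\epsilon/\Lambda$, perform the following cycle. Set $\lambda^0=z^0=\lambda$. For $t=0,\dots,T_1-1$:

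1. Put $\alpha_t=2/(t+2)$ and $y^t=(1-\alpha_t)\lambda^t+\alpha_tz^t$.
2. Obtain $\lambda^{t+1}$ by applying Algorithm 1 to $f+\frac\gamma2\|\cdot-y^t\|^2$, with parameters $(u,v+\gamma)$, starting point $y^t$ and $\zeta=1/(4\kappa)$.
3. Put $z^{t+1}=z^t+(\lambda^{t+1}-y^t)/\alpha_t$.

End the cycle by setting $\lambda=\lambda^{T_1}$.

**Step 4.** Return $\hat x=x(\lambda)$.

**Theorem 4.4.** *Let $B$ be $(d,s)$-regular and let Assumption 2.2 hold. For every $\epsilon>0$, Algorithm 2 returns $\hat x\in X$ with*

$$|g(\hat x)-g^*|\le3\epsilon,\qquad\|B\hat x-h\|\le\frac{3\epsilon}\Lambda,\qquad\|A\hat x-b\|_\infty\le\sqrt{1+\mu^2}\,\frac{3\epsilon}\Lambda.$$

*It uses $\mathcal O\big((1+s\Lambda/\epsilon)\,d^4\ell^6\big)$ rounds, where $\ell=\ln(d(N+s)+\Lambda/\epsilon)$.*

*In particular, under Assumption 2.1, with probability at least $1-1/N$, the bound (1.2) holds simultaneously for all $\epsilon$ and all data satisfying Assumption 2.2.*

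*Proof.* We first count rounds. Both values of $\kappa$ satisfy $\ln\kappa=\mathcal O(\ell)$, so Step 1 takes $\mathcal O(d^4\ell^5)$ rounds.

Each subproblem in Step 3 is $\phi_{u,v+\gamma}$ plus an affine function. Its condition number is at most $\kappa$, and $u(v+\gamma)\ge s$. By Theorem 4.2, it ends at exit A after $\mathcal O(d^4\ell^5)$ rounds.

Let $e=\nabla f(\lambda^{t+1})+\gamma(\lambda^{t+1}-y^t)$ be the final gradient of the subproblem. Since $\gamma\le L$,

$$\|e\|\le\zeta\big(\|e\|+2L\|\lambda^{t+1}-y^t\|\big).$$

Hence $\|e\|\le v\|\lambda^{t+1}-y^t\|$, and $\|e\|^2/(2v)\le\frac\gamma2\|\lambda^{t+1}-y^t\|^2$. For any $w$, strong convexity now gives

$$\begin{aligned}f(w)&\ge f(\lambda^{t+1})+\gamma\langle y^t-\lambda^{t+1},w-\lambda^{t+1}\rangle-\frac{\|e\|^2}{2v}\\&\ge f(\lambda^{t+1})+\frac\gamma2\big(\|w-\lambda^{t+1}\|^2-\|w-y^t\|^2\big).\end{aligned}$$

Let $\tilde\lambda$ minimize $f$ and put $\delta_t=f(\lambda^t)-f(\tilde\lambda)$. Taking $w=(1-\alpha_t)\lambda^t+\alpha_t\tilde\lambda$, we obtain

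$$\frac{\delta_{t+1}}{\alpha_t^2}+\frac\gamma2\|z^{t+1}-\tilde\lambda\|^2\le\frac{(1-\alpha_t)\delta_t}{\alpha_t^2}+\frac\gamma2\|z^t-\tilde\lambda\|^2.$$

Since $\alpha_0=1$ and $(1-\alpha_t)/\alpha_t^2\le1/\alpha_{t-1}^2$, these inequalities telescope to

$$\delta_{T_1}\le\frac{2\gamma\|\lambda^0-\tilde\lambda\|^2}{(T_1+1)^2}\le\frac{4\gamma\delta_0}{v(T_1+1)^2}\le\frac{\delta_0}2.$$

After $j$ cycles, $\|\nabla f(\lambda)\|^2\le\kappa2^{-j}\|\nabla f(0)\|^2$. By (4.3), there are $\mathcal O(\ell)$ cycles. Each contains $T_1=\mathcal O(1+s\Lambda/\epsilon)$ subproblems, which proves the bound on rounds.

For the accuracy, let $\mathcal P(x)=g(x)+\|Bx-h\|^2/(2v)$. For any $u$, any centers and any $\lambda$, the residual $r=Bx(\lambda)-h$ satisfies

$$\frac{\|r\|^2}{2v}=\langle\lambda,r\rangle-\frac v2\|\lambda\|^2+\frac{\|\nabla\phi_{u,v}(\lambda)\|^2}{2v}.$$

Compare the response with any $x'\in X$ in (3.1), and use $\langle\lambda,r'\rangle-\frac v2\|\lambda\|^2\le\|r'\|^2/(2v)$ for $r'=Bx'-h$. This yields

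$$\mathcal P(x(\lambda))\le\mathcal P(x')+\frac u2\|x'-\bar x\|^2+\frac{\|\nabla\phi_{u,v}(\lambda)\|^2}{2v}.\tag{4.4}$$

Let $x^\circ$ be the response at the exact minimizer of the function used in Step 1. Applying (4.4) to that function with $x'=x^*$ gives $\mathcal P(x^\circ)\le g^*+\epsilon/2$.

By Corollary 4.3 and $\operatorname{diam}X_i\le1$, the new centers satisfy $\|x^\circ-\bar x\|^2\le17s$. Applying (4.4) to $f$ with $x'=x^\circ$ therefore gives $\mathcal P(\hat x)\le g^*+3\epsilon/2$.

Write $\|B\hat x-h\|=\theta\epsilon/\Lambda$. Together with (2.1), the last inequality implies

$$-\theta\epsilon\le g(\hat x)-g^*\le(3-\theta^2)\epsilon/2.$$

Thus $\theta\le3$, which proves the first two estimates. The third holds because each row of $\Gamma^{1/2}$ has norm $\sqrt{1+\mu^2}$. The final assertion follows from Lemma 2.4. □

### 4.3 Lower bound on the number of rounds

A *$T$-round method* is a possibly randomized method that knows $b$, $g_i$ and $X_i$, but accesses $A$ only in $T$ rounds. In each round it computes one product with $A^\top$ and then one with $A$, at adaptively chosen vectors. It outputs a point $\hat x\in X$. This class includes Algorithm 2 and the method of [14].

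**Theorem 4.5.** *Let $A\in\mathbb R^{m\times N}$ have independent standard Gaussian entries, with $N\ge2m$, and let $1\le T\le m^{1/7}$. There are a vector $b$ and intervals $X_i$ of length at most one, independent of $A$, with the following property. For $g_i=0$ and any $T$-round method, with probability $1-o(1)$, Assumption 2.2 holds for every $\Lambda>0$ and*

$$\|A\hat x-b\|\ge\frac{c_0\,m}{T\sqrt{\ln m}}.$$

*Here $c_0>0$ is an absolute constant, and $o(1)\to0$ as $m\to\infty$, uniformly in $N$, $T$ and the method.*

*Proof.* Put $n=m+\lceil m/T\rceil$. Let $X_i=[-1/2,1/2]$ for $i\le n$ and $X_i=\{0\}$ otherwise. The last $N-n$ columns can be treated as part of the method's randomness, so we take $A\in\mathbb R^{m\times n}$. Let $b=\beta e_1$, where $\beta=m/(6\sqrt{T\ln m})$ and $e_1$ denotes a first coordinate vector.

*Feasibility.* The point $x^\circ=A^\top(AA^\top)^{-1}b$ has a uniformly distributed direction. Moreover, $\beta^2/\|x^\circ\|^2$ is the squared distance of the first row of $A$ from the span of the others, so it has law $\chi^2_{n-m+1}$. With probability $1-o(1)$,

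$$\|x^\circ\|^2\le2\beta^2T/m,\qquad\|x^\circ\|_\infty\le2\sqrt{(\ln m)/m}\,\|x^\circ\|<1/2.$$

Then the problem is feasible, and $\lambda^*=0$ satisfies (2.1).

*The queries.* Put $G=A/\sqrt m$ and $q=T+2$. By adding queries and orthogonalizing, we may assume that the method computes $G^\top U_1,GV_1,\dots,G^\top U_q,GV_q$, in this order. Here $U=(U_j)$ and $V=(V_j)$ have orthonormal columns, $U_1=e_1$, and $\hat x$ lies in the range of $V$.

Let $Y_j$ be the component of $GV_j$ orthogonal to $U_1,\dots,U_j$. Let $Z_j$ be the component of $G^\top U_j$ orthogonal to $V_1,\dots,V_{j-1}$. By induction and rotational invariance, the part of $G$ orthogonal to all earlier queries on both sides is conditionally a fresh Gaussian matrix. Thus, given the past, $Y_j$ and $Z_j$ are centered Gaussian vectors with covariance $I/m$ on the stated orthogonal complements.

Adding independent Gaussian components in the missing directions turns each of $Y=(Y_j)$ and $Z=(Z_j)$ into a matrix with independent $\mathcal N(0,1/m)$ entries. Each change has expected squared Frobenius norm at most $q^2/m$. The singular values of an $n'\times q$ standard Gaussian matrix, $n'\ge q$, lie within $\sqrt q+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ [5, Theorem II.13].

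Put $\delta=T\ln m/\sqrt m$. These facts and Markov's inequality give, with probability $1-o(1)$,

$$\|Y^\top Y-I\|\le\delta,\qquad\|Y\|,\ \|Z\|\le1+2/T.\tag{4.5}$$

*The residual.* The matrix $W=Z^\top V$ is upper triangular, $D=Y^\top U$ is strictly upper triangular, and $GV=UW+Y$. Write $\hat x=(\beta/\sqrt m)Va$, and put $w=Wa-e_1$ and $r=a+Dw$. Then $A\hat x-b=\beta(Uw+Ya)$.

Since $De_1=0$, (4.5) gives $\|Dw\|^2\le(1+\delta)(\|w\|^2-w_1^2)$. Consequently,

$$\begin{aligned}\beta^{-2}\|A\hat x-b\|^2&=\|w\|^2+2\langle a,Dw\rangle+\|Ya\|^2\\&\ge\|r\|^2+w_1^2-\delta(\|a\|^2+\|w\|^2).\end{aligned}\tag{4.6}$$

As $\hat x\in X$, we have $\|a\|\le m/\beta=6\sqrt{T\ln m}$ and $\|w\|\le3\|a\|+1$. The last term in (4.6) is therefore $\mathcal O(T^2\ln^2m/\sqrt m)=o(1/T)$.

Let $E=WD$. Then $E^q=0$, $Ee_1=0$ and $(I+E)w=Wr-e_1$. The vector $y=(I+E^\top)^{-1}e_1$ is the $q$-th term of the recursion $y^0=0$, $y^{j+1}=e_1-E^\top y^j$. Since $e_1$ is orthogonal to the range of $E^\top$, we have $\langle y,e_1\rangle=1$ and

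$$\|y^{j+1}\|^2\le1+\|E\|^2\|y^j\|^2.$$

It follows that $\|y\|^2\le q(1+2/T)^{4q}=\mathcal O(T)$.

Finally, $w_1=\langle y,Wr\rangle-1$, so $1\le|w_1|+\mathcal O(\sqrt T)\|r\|$. Hence $\|r\|^2+w_1^2\ge c_1/T$ for an absolute $c_1>0$. For large $m$, (4.6) gives $\|A\hat x-b\|\ge\beta\sqrt{c_1/(2T)}$. □

**Remark 4.6.** (1) Let $m$ be large and $m\Lambda/\epsilon\le m^{1/7}$. By Theorem 4.5, guaranteeing the Euclidean residual of Theorem 4.4 for Gaussian matrices with $N\ge2m$ requires on the order of $m\Lambda/(\epsilon\sqrt{\ln m})$ rounds. For scalar blocks, this matches (1.2) up to logarithmic factors. We do not claim optimality outside this range or for the maximum norm.

(2) As in [14], the output is the response to a single price vector, with no averaging.

(3) In Algorithm 1, $H$ is a multiple of the identity plus a matrix of rank at most $J$, and $\Pi_t$ has at most $T_0$ constraints. The coordinator's projections therefore reduce to quadratic programs with at most $T_0$ variables.

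## 5 Application to Network Utility Maximization

Consider the model of [14, Section 5], with $m$ links, $N$ sources, a routing matrix $\mathsf R\in\{0,1\}^{m\times N}$ and capacities $\mathsf C$:

$$\text{(NUM)}\qquad\max_{x\in[0,1]^N}\ \sum_{i=1}^NU_i(x_i)\quad\text{s.t.}\quad\mathsf Rx=\mathsf C.$$

Let the entries of $\mathsf R$ be independent and uniform on $\{0,1\}$. Then $A=2\mathsf R$ satisfies Assumption 2.1 with $\mu=\omega=1$.

If $\pi^*$ is a vector of optimal link prices, the scaled multiplier is $\lambda^*=\Gamma^{1/2}\pi^*/2$. Thus $\|\lambda^*\|^2=\mathbb E\langle a,\pi^*\rangle^2$, where the expectation is over a fresh uniform route $a\in\{0,1\}^m$. In other words, $\Lambda$ bounds the root mean square price of a route.

**Corollary 5.1.** *Let $m\le N$. With probability at least $1-1/N$ over $\mathsf R$, the following holds for all continuous concave utilities and all capacities for which (NUM) is feasible and has optimal link prices with root mean square route price at most $\Lambda$. For every $\delta\in(0,1]$, Algorithm 2 with $\epsilon=\delta N\Lambda$ uses*

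$$\mathcal O\Big(\Big(1+\frac m{\delta N}\Big)\ln^{10}\frac N\delta\Big)$$

*rounds. The average utility of its output is within $3\delta\Lambda$ of the optimum, and every link load is within $3\delta N$ of its capacity.*

*Proof.* Apply Theorem 4.4 with $g_i=-U_i$, $A=2\mathsf R$, $b=2\mathsf C$ and $k=1$. □

For $\delta\ge m/N$, this is $\mathcal O(\ln^{10}N)$ rounds. The bounds in [14] grow polynomially in $1/\delta$, even for strongly concave utilities. Corollary 5.1 also covers linear and piecewise linear utilities that depend on the routes. The gain requires many more sources than links, so it does not concern the instances tested in [14], which have more links than sources.

## 6 Conclusions

For dense random equality constraints and blocks of bounded dimension and diameter, $1+m\Lambda/\epsilon$ price rounds suffice up to logarithmic factors, whatever the convex costs. The number of blocks enters only through logarithms. For Gaussian matrices and the Euclidean residual, this dependence is optimal in the range of Theorem 4.5.

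The constants and powers of the logarithm are large, and we make no claim about practical speed. Sparse routing matrices, inequality constraints and a lower bound beyond $m^{1/7}$ rounds are not covered by our proofs.
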